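# How many capacity constraints does order acceptance on parallel machines need?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Scheduling; Rejection; Capacity constraints; Dual feasible functions; Worst-case bound

## Abstract

Fast heuristics for scheduling with rejection on $m$ identical machines choose the accepted jobs first and schedule them afterwards. We ask how accurately $k$ linear constraints on the acceptance decisions can replace the schedule. The constraints must admit every job set that can be finished by a deadline $C$, and only sets that can be finished by $\rho C$. Over all instances, the best ratio $\rho$ is exactly $2$ for one constraint, $4/3$ for two, and $14/11$ for three. As $k$ grows, it converges to the makespan gap of the configuration LP, and a ratio below $17/16$ can require exponentially many constraints in the number $n$ of jobs. If $\epsilon m$ spare machines are allowed and $m$ is large, then $2^{\Theta(1/\epsilon)}$ constraints are sufficient and, in the worst case, necessary for ratio $1+\epsilon$. The three constraints also give a $(14/11+\epsilon)$-approximation for makespan plus rejection penalty in $O(n\log n+n/\epsilon)+(1/\epsilon)^{O(1)}$ time.

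## 1. Introduction

A make-to-order manufacturer often has to accept orders before a detailed schedule exists. The planning model then represents the shop by a few capacity constraints, such as a limit on total workload. These constraints should never exclude a set of orders that the shop could complete, and the sets they admit should need little overtime.

The basic model of parallel machine scheduling with rejection, $P|rej|C_{\max}+\sum w_j$, is due to Bartal et al. (2000). They give an approximation scheme and an $O(n\log n)$ heuristic with worst-case bound $2-1/m$. Ou, Zhong, and Wang (2015) obtain $3/2+\epsilon$ in $O(n\log n+n/\epsilon)$ time. Later results include $4/3+\epsilon$ in $O(mn^2/\epsilon^2)$ time (Ou & Zhong, 2017), the bound $3/2-1/(2m)$ (Liu & Lu, 2020), and an efficient approximation scheme based on mixed integer programming (Kones & Levin, 2019).

Our question comes from the heuristic of Ou et al. (2015). For each trial deadline $C$, it selects jobs of total length about $mC$ that are guaranteed to fit within $1.5C$. It compares these selections without scheduling them, and builds one schedule at the end. How good can such an advance guarantee be if it must come from $k$ linear constraints?

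Formally, there are $m$ identical machines and a set $J=\{J_1,\dots,J_n\}$ of nonpreemptive jobs. Job $J_j$ has length $p_j>0$ and rejection penalty $w_j>0$. For $A\subseteq J$, let $p(A)$ be its total length, $w(A)$ its total penalty, and $\mu(A)$ its minimum makespan on $m$ machines. Given a deadline $C$, we discard all jobs longer than $C$ and call $A$ *feasible* if $\mu(A)\le C$. A *test* is a system

$$\sum_{J_j\in A}a_{ij}\le b_i\qquad(i=1,\dots,k)\tag{1}$$

that every feasible set passes. The coefficients are arbitrary reals and may depend on the whole instance, but there are no auxiliary variables. The test has *ratio* $\rho$ if $\mu(A)\le\rho C$ for every passing set $A$. Let $\rho_k$ be the infimum of all $\rho$ such that every instance $(J,m,C)$ has a test with $k$ constraints and ratio $\rho$.

Tests are a linear version of the relaxed decision procedures of Hochbaum and Shmoys (1987). Their natural constraints are the dual feasible functions used for bin packing lower bounds (Lueker, 1983; Fekete & Schepers, 2001). The number of inequalities needed to describe an integer set exactly is studied by Jeroslow (1975) and Kaibel and Weltge (2015), whose convexity argument underlies our lower bounds. Faenza and Sanità (2015) study approximate descriptions of the knapsack polytope, with the error measured in the LP objective. To our knowledge, the trade-off between the number of constraints and the makespan has not been studied.

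In Section 2 we prove that $\rho_1=2$, $\rho_2=4/3$ and $\rho_3=14/11$. The first two upper bounds are classical in substance (Graham, 1969), so the contribution there is the third test and the lower bounds against arbitrary tests. Section 3 characterizes the limit of $\rho_k$. Section 4 treats spare machines, and Section 5 gives the heuristic.

## 2. Tests with at most three constraints

### 2.1. The tests

Each of our tests contains the *load constraint* $p(A)\le mC$. It takes care of short jobs through the usual list scheduling argument.

**Lemma 1.** *Suppose that $p(A)\le mV$ and that the jobs of $A$ longer than $s$ are scheduled on $m'\ge m$ machines with makespan at most $T$. Then all of $A$ can be scheduled on these machines with makespan at most $\max\{T,V+s\}$.*

**Proof.** Add each remaining job to a least loaded machine, whose load is at most $V$. □

Taking $s=V=C$ gives $\rho_1\le2$.

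For two constraints, scale time so that $C=3$. Give weight $0$, $1$ or $2$ to a job with length in $(0,1]$, $(1,2]$ or $(2,3]$, respectively, and require total weight at most $2m$. A machine with load at most $3$ carries weight at most $2$, so this is a test. In a passing set, schedule the jobs of weight $2$ singly and those of weight $1$ in pairs. This uses at most $m$ machines and has makespan at most $4$. Lemma 1 gives $\rho_2\le4/3$.

For three constraints, scale time so that $C=11$ and define two weights.

| Length | $(0,3]$ | $(3,4]$ | $(4,5]$ | $(5,7]$ | $(7,8]$ | $(8,11]$ |
|---|---|---|---|---|---|---|
| $u$ | 0 | 0 | 1 | 1 | 2 | 2 |
| $v$ | 0 | 2 | 2 | 3 | 4 | 6 |

The constraints are

$$p(A)\le11m,\qquad u(A)\le2m,\qquad v(A)\le6m.\tag{2}$$

Call a job *long* if its length exceeds $3$.

**Lemma 2.** *Every feasible set satisfies (2). If $u(A)\le2m$ and $v(A)\le6m$, then the long jobs of $A$ can be scheduled on $m$ machines with makespan at most $14$.*

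**Proof.** Consider the long jobs on a machine with load at most $11$, and let $x$ be their largest length.

- If $x>8$, there is no other long job.
- If $7<x\le8$, there is at most one other, and it is shorter than $4$.
- If $5<x\le7$, there is at most one other.
- If $x\le5$, there are at most three long jobs, and at most two are longer than $4$.

In each case the machine has $u$-weight at most $2$ and $v$-weight at most $6$. This proves the first claim.

For the second, round each long job up to the right end of its interval in the table, and let $n_x$ count the jobs of rounded length $x$. Give each $11$ and each $8$ its own machine. Schedule the $7$s in pairs, with $e=n_7\bmod2$ of them alone on a machine. The number of empty machines is

$$r=m-n_{11}-n_8-(n_7+e)/2.$$

The $u$-constraint gives $2r\ge n_5-e\ge-1$, so $r\ge0$.

Each of the $h=n_8+e$ machines holding a single $8$ or $7$ offers a slot of length $5$. Each empty machine offers slots of lengths $5,5,4$. Thus there are $h+2r\ge n_5$ slots of length $5$. The $v$-constraint gives

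$$2(h+3r)=6m-6n_{11}-4n_8-3n_7-e\ge2(n_4+n_5)-1,$$

so the total number of slots, $h+3r$, is at least $n_4+n_5$. We can therefore place all the $5$s and then all the $4$s. □

By Lemmas 1 and 2, the test (2) has ratio $14/11$.

### 2.2. Optimality

We first reduce arbitrary tests to weights that depend only on job lengths. We then give job sets that too few such weights cannot all exclude.

Let $X\subset(0,C]$ be finite, and identify a multiset of lengths from $X$ with its vector of multiplicities. A *pattern* is a multiset of total length at most $C$, and $P$ denotes the convex hull of all patterns. For a function $f$ on $X$, write $f(B)$ for its sum over the multiset $B$. We call $f$ *dual feasible* if $f\ge0$ and $f(c)\le1$ for every pattern $c$.

**Lemma 3.** *Let $B_1,\dots,B_t$ be multisets with $\mu(B_h)>\rho_kC$ for all $h$. Then there are dual feasible functions $f_1,\dots,f_k$ such that each $B_h$ has $f_i(B_h)>m$ for some $i$.*

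**Proof.** Call $H\subseteq\{1,\dots,t\}$ *conflicting* if the convex hull of $\{B_h:h\in H\}$ meets $mP$. The convex coefficients witnessing this can be chosen rational. Hence there is a positive integer $q$ such that every conflicting $H$ has integers $q_h\ge0$ with $\sum_{h\in H}q_h=q$ for which $\sum_{h\in H}q_hB_h$ is a sum of $qm$ patterns.

Let $J$ consist of $kq$ disjoint copies of every $B_h$. By the definition of $\rho_k$, some test with $k$ constraints excludes all these copies. Let $H_i$ contain those $h$ for which at least $q$ copies of $B_h$ violate constraint $i$. Every $h$ lies in some $H_i$.

If $H_i$ were conflicting, there would be $q$ disjoint sets violating constraint $i$ whose union splits into $q$ feasible sets. The coefficients of this union would sum both to more than $qb_i$ and to at most $qb_i$. So no $H_i$ is conflicting.

For nonempty $H_i$, strict separation now gives a function $g$ and a number $\beta$ with $g(B_h)>m\beta$ for $h\in H_i$ and $g(c)<\beta$ for all patterns $c$. The empty pattern shows that $\beta>0$. Since patterns are closed under deleting jobs, $f_i=\max\{g,0\}/\beta$ has the required properties. For empty $H_i$, take $f_i=0$. □

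**Theorem 1.** *We have $\rho_1=2$, $\rho_2=4/3$ and $\rho_3=14/11$.*

**Proof.** Only the lower bounds remain. Fix $\delta=1/(2K)$ for a positive integer $K$, and let $y$ range over $3,3+\delta,\dots,\frac72-\delta$. We use the following multisets. The last column is explained below.

| Set | Jobs | Condition on $f$ |
|---|---|---|
| $B_0$ | $14m/\delta$ of length $\delta$ | $f(\delta)\ge\delta/14$ |
| $B_1$ | $m+1$ of length $7$ | $f(7)=1$ |
| $B_2$ | $3m+1$ of length $7/2$ | $f(7/2)\ge1/3$ |
| $B_3$ | $2m-2$ of length $5$, five of length $4$ | $f(5)=1/2$, $f(4)\ge1/5$ |
| $D_y$ | $m-1$ of length $14-2y$, $m+4$ of length $y$ | $f(14-2y)+f(y)=1$, $f(y)\ge1/5$ |

Each set has minimum makespan at least $14$. This is clear for $B_0,B_1,B_2$. In $B_3$, count each $5$ twice and each $4$ once. The total count is $4m+1$, while a load below $14$ has count at most $4$. In $D_y$, a makespan below $14$ would put the jobs of length $14-2y$ on distinct machines, each with at most one job of length $y$. The last machine would then hold at least five jobs of length $y\ge3$, which is impossible.

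Fix a deadline $C$ and a subfamily of these sets as specified in the cases below, and suppose that $\rho_kC<14$. For each $m$, Lemma 3 assigns the sets to $k$ dual feasible functions. Their domain is finite and independent of $m$, and their values lie in $[0,1]$. Along a subsequence with $m\to\infty$, the assignment is constant and the functions converge to dual feasible limits. We say that a limit function *serves* the sets assigned to it.

A function serving a set satisfies the condition in its row. For $B_0,B_1,B_2$, divide $f(B_h)>m$ by $m$ and pass to the limit. For $B_3$ and $D_y$, which we use only when $C>11$, the inequality reads

$$(m-1)f(c)+5f(x)>m.$$

Here $c=\{5,5\}$ and $x=4$, or $c=\{14-2y,y\}$ and $x=y$. As $c$ is a pattern, the limit satisfies $f(x)\ge1/5$ and $f(c)=1$.

*Case $k=1$.* Take $C=7+\delta$ and the sets $B_0,B_1$. The pattern $\{7,\delta\}$ shows that no function serves both.

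*Case $k=2$.* Take $C=21/2+\delta$ and the sets $B_0,B_1,B_2$. The patterns $\{7,\delta\}$, $\{\frac72,\frac72,\frac72,\delta\}$ and $\{7,\frac72\}$ show that no function serves two of them.

*Case $k=3$.* Take $C=11+\delta$ and all the sets. A function serving a set other than $B_0$ has value $1$ on a pattern of length at most $11$, so it vanishes at $\delta$. Thus the function serving $B_0$ serves nothing else. The function serving $B_1$ vanishes on all lengths up to $4$, so it too serves nothing else. The third function $f$ must therefore serve $B_2$, $B_3$ and every $D_y$.

Since $\{14-2y,y+\delta\}$ is a pattern,

$$f(y+\delta)\le1-f(14-2y)=f(y).$$

Chaining these inequalities gives $f(3)\ge f(7/2)\ge1/3$. The pattern $\{5,3,3\}$ then has value at least $7/6$, a contradiction.

In each case $\rho_k\ge14/C$. Letting $\delta\to0$ completes the proof. □

## 3. The limit of linear tests

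The condition $B\in mP$ says that the configuration LP of Gilmore and Gomory (1961) packs $B$ on $m$ machines with deadline $C$. Let $\gamma$ be the makespan gap of this LP, that is, the supremum of $\mu(B)/C$ over all $m$, $C$, $X$ and multisets $B\in mP$.

**Theorem 2.** *We have $\rho_k\ge\gamma$ for every $k$, and $\rho_k\to\gamma$ as $k\to\infty$.*

**Proof.** If $B\in mP$, then $f(B)\le m$ for every dual feasible $f$. Lemma 3 therefore gives $\mu(B)\le\rho_kC$.

Conversely, let $C=1$ and let $1/\theta$ be a positive integer. Round the jobs longer than $\theta$ down to multiples of $\theta^2$. Impose the load constraint, and require the multiplicity vector of the accepted rounded jobs to lie in $mP$. This is a test whose number of constraints depends only on $\theta$. In a passing set, the rounded jobs fit within $\gamma$, and hence within $(1+\theta)\gamma$ at their true lengths. By Lemma 1, the test has ratio $(1+\theta)\gamma$. □

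It is known that $\gamma>1$; see Kurpisz et al. (2018), who also study lift-and-project relaxations. Ripatti and Kartak (2020) show that integer rounding of the LP already fails at capacity $16$. We use an example of that kind, for which we claim no novelty:

$$I=\{10,8,7,3,2,2\}.$$

Two copies of $I$ split into the four patterns

$$\{8,8\},\quad\{7,7,2\},\quad\{10,3,3\},\quad\{10,2,2,2\},\tag{3}$$

but one copy needs makespan $17$ on two machines. Thus $\gamma\ge17/16$. Below this ratio, even polynomially many constraints do not suffice.

**Theorem 3.** *For every odd $r$, there is an instance with $n=12r$ jobs for which every test of ratio less than $17/16$ has at least $\binom{2r}{r}=\Omega(2^{n/6}/\sqrt n)$ constraints.*

**Proof.** Let $C=16$ and $m=2r$, and let $J$ consist of disjoint copies $I_1,\dots,I_{2r}$ of $I$. For a set $S$ of indices, write $A_S=\bigcup_{i\in S}I_i$.

We claim that $\mu(A_S)\ge17$ when $|S|=r$. Since $p(A_S)=16m$ and lengths are integers, any better schedule loads every machine to exactly $16$. Give weight $2$ to each $10$ and weight $1$ to each $7$ and $8$. The total weight is $2m$ and no machine carries more than $2$, so every machine carries exactly $2$. The number of $8$s is odd, so some machine holds an $8$ and a $7$. No job fills its remaining unit of time, which proves the claim. Hence all these sets fail the test.

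Let $S\ne S'$ both have size $r$, and choose $i\in S\setminus S'$ and $i'\in S'\setminus S$. Since $r-1$ is even, each of $A_{S\setminus\{i\}}$ and $A_{S'\setminus\{i'\}}$ fits on $m-2$ machines by (3). Split $I_i\cup I_{i'}$ into the four patterns of (3), and add two to each of these sets. We obtain two feasible sets whose incidence vectors have the same sum as those of $A_S$ and $A_{S'}$. So no constraint of the test is violated by both $A_S$ and $A_{S'}$. □

## 4. Tests with spare machines

The obstacle in Theorem 3 is parity, and a spare machine removes it. We call a test *$\epsilon$-accurate* if every passing set can be scheduled on at most $(1+\epsilon)m$ machines with makespan at most $(1+\epsilon)C$. As before, every set that is feasible on $m$ machines must pass.

**Theorem 4.** *(a) Let $0<\epsilon\le1/2$. There is $m_0=O(\epsilon^{-2}\log(1/\epsilon))$ such that every instance with $m\ge m_0$ has an $\epsilon$-accurate test with $2^{O(1/\epsilon)}$ constraints. The coefficients of job $J_j$ depend only on $p_j/C$ and $\epsilon$.*

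*(b) For every sufficiently small $\epsilon$, there are instances with arbitrarily large $m$ for which every $\epsilon$-accurate test has $2^{\Omega(1/\epsilon)}$ constraints.*

### 4.1. The upper bound

We cover all dual feasible functions by a small family. Rounding their arguments and values would give $2^{O(\epsilon^{-1}\log(1/\epsilon))}$ functions. To remove the logarithm, we replace each rounded function by its concave majorant on short intervals. There are few concave lattice paths, and the replacement costs only one interval length per machine, however many jobs the machine holds.

Let $C=1$, let $N=2^\ell$ be the least power of two with $N\ge4/\epsilon$, and put $\eta=1/N\le1/8$. For $s=0,\dots,\ell-1$, *scale $s$* is the interval $(2^{-s-1},2^{-s}]$, with grid step $g_s=2^{-s}\eta$. Let $X$ contain the multiples of $g_s$ in scale $s$, for all $s$, so that $|X|=N\ell/2$. Round each length $p_j>\eta$ up to the next point $\bar p_j\in X$. Then $\bar p_j\le(1+2\eta)p_j$.

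A *cell* is an interval $(i\eta,(i+1)\eta]$ with $1\le i<N$. Scale $s$ consists of $N2^{-s-1}$ cells, each containing $2^s$ grid points.

Let $f$ be nondecreasing on $X$ and dual feasible for the deadline $1+3\eta$. On scale $s$ we have $f(x)\le2^{-s}=Ng_s$, because $2^s$ copies of $x$ form a pattern. Round $f(x)$ up to a multiple $\bar f(x)$ of $g_s$. Then

$$f(x)\le\bar f(x)\le f(x)+2\eta x.\tag{4}$$

In each cell, let $\hat f$ be the least concave majorant of $\bar f$ between the first and last grid points of the cell. There it is nondecreasing and piecewise linear, and it equals $\bar f$ at its breakpoints, including both ends.

**Lemma 4.** *If $x_1,\dots,x_r\in X$ and $\sum x_i\le1+2\eta$, then $\sum\hat f(x_i)\le1+3\eta$.*

**Proof.** Let $[a_i,b_i]$ be a linear piece of $\hat f$ containing $x_i$, possibly a single point. Maximize $\sum\hat f(y_i)$ subject to $y_i\in[a_i,b_i]$ and $\sum y_i=\sum x_i$. At an optimal vertex of this LP, at most one $y_i$ lies strictly between its bounds. Raise that coordinate to $b_i$. The objective does not decrease, and the sum grows by less than $\eta$. All $y_i$ are now breakpoints, and $\sum y_i\le1+3\eta$. By (4),

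$$\sum\hat f(x_i)\le\sum\bar f(y_i)\le1+2\eta(1+3\eta)\le1+3\eta.\qquad\square$$

**Lemma 5.** *As $f$ varies, only $2^{O(N)}$ distinct functions $\hat f$ occur.*

**Proof.** On scale $s$, measure both axes in units of $g_s$. For a cell, let $e$ be $2^s$ plus the increase of $\hat f$ from the last grid point of the preceding cell to the last grid point of this cell. For the first cell of the scale, measure the increase from $0$. The values of $e$ in one scale sum to at most $3N/2$.

The graph in a cell is determined by its initial jump and by the vectors $(a,b)$ of its maximal linear pieces. These are distinct integer vectors with $a\ge1$, $b\ge0$ and $\sum(a+b)\le e$. As in the classical estimate of Jarník (1926), there are at most $2e^{2/3}$ of them: at most $e^{2/3}$ have $a+b\le e^{1/3}$, and at most $e^{2/3}$ have $a+b>e^{1/3}$. The cell therefore has a self-delimiting description of $O(e^{2/3}\log(2e))=O(e^{3/4})$ bits.

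By Hölder's inequality, the cells of scale $s$ satisfy

$$\sum e^{3/4}\le(N2^{-s-1})^{1/4}(3N/2)^{3/4}=O(N2^{-s/4}).$$

Summing over $s$ shows that $O(N)$ bits describe $\hat f$. □

**Proof of Theorem 4(a).** Use the load constraint and, for each distinct $\hat f$, the constraint

$$\sum_{J_j\in A:\,p_j>\eta}\hat f(\bar p_j)\le(1+3\eta)m.\tag{5}$$

By Lemmas 4 and 5, this is a test with $2^{O(1/\epsilon)}$ constraints.

Let $A$ pass, and consider the LP that covers its rounded jobs by as few patterns of length at most $1+3\eta$ as possible. By duality, its value is the maximum of $\sum f(\bar p_j)$ over functions $f$ that are dual feasible for this deadline. We may take $f$ nondecreasing, since replacing $f(x)$ by $\max_{y\le x}f(y)$ preserves dual feasibility. As $f\le\hat f$, (5) bounds the value by $(1+3\eta)m$.

Rounding up a basic optimal solution uses at most $(1+3\eta)m+|X|$ machines. For $m\ge m_0=N|X|$, this is at most $(1+\epsilon)m$. Add empty machines if fewer than $m$ are used, and insert the jobs of length at most $\eta$ by Lemma 1. The makespan is at most $1+3\eta\le1+\epsilon$. □

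### 4.2. The lower bound

We construct many job sets that each force idle time, although any two of them can exchange jobs and avoid much of it.

**Proof of Theorem 4(b).** Let $N$ now be the largest multiple of $8$ with $112N\epsilon<1$. Put $C=14N$ and $c_i=2N+2i$ for $i=1,\dots,N$. For $S\subseteq\{1,\dots,N\}$ of size $N/2$, let $B_S$ contain:

- jobs of lengths $C-c_i$ and $c_i-1$ for each $i\in S$;
- jobs of lengths $c_i$ and $9N-c_i$ for each $i\notin S$;
- $N/2$ *fillers*, of which $N/8$ have length $5N+1$ and the others have length $5N$.

The total length is $NC-N/2+N/8$. For any positive integer $r$, let $m=rN$ and let $A_S$ consist of $r$ copies of $B_S$.

Consider a schedule of $A_S$ with makespan at most $(1+\epsilon)C<C+1$. By integrality, all loads are at most $C$. The $m/2$ jobs of lengths $C-c_i\ge10N$ lie on distinct machines, and none of these machines is full. Indeed, any two jobs have total length above $4N\ge c_i$, and no job of $A_S$ has length $c_i$ when $i\in S$. So the total idle time before $C$ is at least $m/2$, and the number of machines is at least

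$$\frac{p(A_S)+m/2}{C}=m\left(1+\frac1{8C}\right)>(1+\epsilon)m.$$

Thus $A_S$ fails every $\epsilon$-accurate test.

Now suppose that $|S\triangle S'|\ge N/4$. We schedule the disjoint union of $B_S$ and $B_{S'}$ within $C$, using two machines for each index $i$.

- If $i$ is in both sets, use $\{C-c_i,c_i-1\}$ twice.
- If $i$ is in neither, use $\{c_i,9N-c_i\}$ twice, leaving two gaps of length $5N$.
- If $i$ is in exactly one, use $\{C-c_i,c_i\}$ and $\{c_i-1,9N-c_i\}$, leaving one gap of length $5N+1$.

There are $N$ such gaps, and at least $N/4$ have length $5N+1$. Hence all fillers fit. It follows that the disjoint union of $A_S$ and $A_{S'}$ splits into two feasible sets, so no constraint of a test is violated by both.

Greedy selection gives a family of sets $S$ with pairwise symmetric differences at least $N/4$ and with at least

$$\binom N{N/2}\Big/\sum_{i<N/4}\binom Ni=2^{\Omega(N)}$$

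members. Let $J$ be the disjoint union of the corresponding sets $A_S$. Each of them needs its own constraint. □

## 5. Heuristic

We return to $P|rej|C_{\max}+\sum w_j$, which asks to minimize $\mu(A)+w(J\setminus A)$. Let an optimal solution have makespan $C^*_{\max}$, penalty $W^*$ and value $Z^*$. We keep the trial deadlines of Ou et al. (2015), and select jobs by optimizing over a rounded form of (2). Running times count arithmetic operations.

We use two known facts about programs with three equations and bounded variables. An optimal vertex of the LP can be found in linear time (Megiddo & Tamir, 1993). If the constraints are integral, the matrix entries are at most $\Delta$ in absolute value, and an integer solution exists, then some optimal integer solution is within $\ell_1$-distance $3(6\Delta+1)^3$ of that vertex (Eisenbrand & Weismantel, 2020).

**Theorem 5.** *For $0<\epsilon\le1$, a solution of value at most $\frac{14}{11}C^*_{\max}+W^*+\epsilon Z^*$ can be found in $O(n\log n+n/\epsilon)+(1/\epsilon)^{O(1)}$ time.*

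**Proof.** Let $\theta=1/\lceil7/\epsilon\rceil$. Sort the jobs by nonincreasing $w_j/p_j$, and compute $Z_0\in[Z^*,2Z^*]$ by the heuristic of Bartal et al. (2000). Try the deadlines $C=t\theta Z_0$ for $t=1,\dots,1/\theta$. For each, reject the jobs longer than $C$ and scale time so that $C=11$.

*Selecting the jobs.* Lay the jobs of length at most $\theta$ end to end in sorted order, and cut them into *slices* of length $\theta$, padding the last slice. The value of a slice is its proportional share of the penalties, and its weights $u,v$ are zero. Round every other length down to a multiple of $\theta^2$, keeping the job's weights $u,v$ and its value $w_j$. Choose jobs and slices of maximum value subject to (2), with the load bound raised to $11m+\theta$.

After the load row is multiplied by $\theta^{-2}$ and slack variables are added, this is an integer program with $\Delta=11\theta^{-2}$. Solve its LP, and group the items by their $O(\theta^{-2})$ distinct columns. Some integer optimum takes the most valuable items of each group, in a number within $\theta^{-O(1)}$ of the LP total for that group. Linear-time selection therefore fixes all but $\theta^{-O(1)}$ items. Dynamic programming over the three row sums decides the rest. This takes $O(n)+\theta^{-O(1)}$ time per deadline.

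We may assume that the chosen slices come first. Let $A$ contain the chosen jobs and all jobs that overlap a chosen slice.

*Bounding the cost.* In any feasible set $F$, the jobs of length at most $\theta$, with total length $L$, can be replaced by the first $\lceil L/\theta\rceil$ slices without loss of value. This gives a solution of the program, so $w(A)\ge w(F)$. Moreover,

$$p(A)\le(1+\theta)(11m+\theta)+\theta\le(11+14\theta)m.$$

By Lemmas 1 and 2, $A$ can be scheduled with makespan at most $\frac{14}{11}(1+\theta)C$.

In the original time units, choose the trial that minimizes $\frac{14}{11}(1+\theta)C+w(J\setminus A)$, and build its schedule in $O(n\log n)$ time. Some trial satisfies $C^*_{\max}\le C\le C^*_{\max}+2\theta Z^*$. The resulting value is therefore at most

$$\tfrac{14}{11}(1+\theta)(C^*_{\max}+2\theta Z^*)+W^*\le\tfrac{14}{11}C^*_{\max}+W^*+7\theta Z^*.\qquad\square$$

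## 6. Concluding remarks

Three capacity constraints with small integer weights guarantee at most $3/11$ overtime, and no three linear constraints do better on all instances. With spare machines and $m$ large, the best worst-case accuracy of $k$ constraints is $\Theta(1/\log k)$. The lower bounds concern tests of the form (1). They do not restrict formulations with auxiliary variables or the known approximation schemes.

We have not determined $\rho_k$ for $k\ge4$ or the numerical value of the limit. Our results give $17/16\le\gamma\le\rho_k\le14/11$ for these $k$.
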